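# A SHORT CONVERGENCE PROOF FOR THE HYBRID ITERATION METHOD FOR GENERALIZED EQUILIBRIUM PROBLEMS AND ASYMPTOTICALLY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Shen and Huang for a hybrid iteration in a Hilbert space. The iteration seeks a common fixed point of finitely many asymptotically nonexpansive mappings that also solves a monotone generalized equilibrium problem with an inverse-strongly monotone mapping. We assume that such a point exists, that the iterates are defined, that the perturbation weights and the excesses of the Lipschitz constants over 1 are summable, and that the parameters obey the usual bounds. Then the iterates converge weakly to a solution, and their distance to it has the same limit as their distance to the solution set. This contains the criterion for strong convergence. The proof rests on one inequality and one monotone sequence, and one hypothesis of the original theorem is not needed.

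**Keywords** generalized equilibrium problem; asymptotically nonexpansive mapping; hybrid iteration method; inverse-strongly monotone mapping; Hilbert space

**2020 Mathematics Subject Classification** 47H09; 47H05; 47J25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $G:C\times C\to\mathbb R$ and an $H$-valued mapping $A$ whose domain contains $C$, put

$$\Phi(x,y)=G(x,y)+\langle Ax,y-x\rangle,\qquad x,y\in C.$$

The generalized equilibrium problem asks for a point of

$$GEP(G)=\{x\in C:\ \Phi(x,y)\ge0\ \text{ for all }y\in C\}.\tag{1.1}$$

It is the equilibrium problem of [1,2] when $A=0$, and a variational inequality when $G=0$.

In 2007, Wang [3] approximated fixed points of a nonexpansive mapping $T$ by a Mann iteration in which $Tx_n$ is perturbed by a small multiple of $f(Tx_n)$. Versions for finite families of asymptotically nonexpansive mappings were given by Wang and Huang [4] and by Gu [5].

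Between 2008 and 2010, Mann iterations preceded by an equilibrium step were shown to converge weakly by Moudafi [6] for nonexpansive mappings, by Ceng et al. [7] for strict pseudo-contractions, and by Kumam et al. [8] for finite families of asymptotically strict pseudo-contractions.

In 2017, Shen and Huang [9] combined the two constructions. Write each $n\ge1$ as $n=(k(n)-1)N+i(n)$ with $1\le i(n)\le N$. Starting from $x_1\in C$, their scheme chooses $u_n\in C$ and $x_{n+1}$ so that

$$\begin{cases}G(u_n,y)+\langle Ax_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[2mm] x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big[z_n-\lambda_n\mu f(z_n)\big],\qquad z_n=T_{i(n)}^{k(n)}u_n.\end{cases}\tag{1.2}$$

Their main result, [9, Theorem 3.1], gives weak convergence and a criterion for strong convergence. Its proof, the only one we know, calls on a lemma for numerical sequences, the firm nonexpansiveness of the resolvent of $G$, Schu's lemma, the demiclosedness principle and Opial's condition. The general theorems [10, Theorem 3.1] and [11, Theorem 2.1] do not apply directly: they require maps that do not increase distances to solutions, and they assume the property that identifies weak cluster points.

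The aim of this paper is to prove the whole theorem, under the hypotheses listed in Theorem 3.1 below, without quoting any of these results. There are three simplifications.

- One inequality, Lemma 2.1, gives both the decrease of the distance to a solution and the equilibrium property of cluster points. Neither the resolvent nor the convergence of $\{Ax_n\}$ enters.
- One shift of the index, (3.5), treats all the mappings and all their powers together. It replaces the cyclic estimates (3.20)–(3.28) of [9].
- One monotone sequence, (3.4), gives boundedness, convergence of the distances and the criterion for strong convergence. No Cauchy argument is required.

The underlying devices are known. Lemma 2.1 is a bifunction form of an inequality of Monteiro and Svaiter [10, Lemma 2.8], which is applied to forward-backward splitting in [10]. Absorbing errors into tails is standard for quasi-Fejér sequences [12,13], and (3.5) adapts a comparison of neighbouring iterates found in Schu [14]. Step 3 uses the usual Hilbert space argument for demiclosedness (see [15] for the principle) and Minty's argument [16,1]. Uniqueness of the cluster point follows Opial [17]. Our contribution is their arrangement into a short proof, and each is carried out in full below.

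## 2 Preliminaries

We write $F(T)$ for the fixed point set of $T$ and $\rightharpoonup$ for weak convergence. The standing conditions on $G$ are that, for all $x,y,z\in C$,

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Definition 2.1** Let $C\subset D\subset H$.

(1) Mappings $T_1,\dots,T_N:C\to C$ are *asymptotically nonexpansive with constants* $h_m$ if $1\le h_m\to1$ and

$$\|T_i^mx-T_i^my\|\le h_m\|x-y\|\qquad(x,y\in C,\ m\ge1,\ 1\le i\le N).$$

(2) $A:D\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in D$. Such a mapping is $1/\alpha$-Lipschitzian.

(3) $T:C\to C$ is *semicompact* if every bounded sequence $\{v_n\}\subset C$ with $v_n-Tv_n\to0$ has a strongly convergent subsequence.

**Remark 2.1** In [9] the domain of $A$ is $C$, so (1.2) presupposes that every $x_n$ lies in $C$. This is not automatic. For $C=[1,\infty)$, $G=0$, $A=0$, $T_i=f=I$, $x_1=1$ and $\lambda_1>0$, one gets $x_2<1$. We therefore allow any domain $D\supset C$ that contains the iterates. The case $D=C$ is that of [9]. For $D=H$ the scheme is always defined, since under (A1)–(A4) a point $u_n$ exists for every $x_n$ [1,2]. This existence result is not used below.

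Expanding inner products gives

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2\tag{2.1}$$

and, whenever $v_j\rightharpoonup p$ and $y\in H$,

$$\|v_j-y\|^2-\|v_j-p\|^2=\|y-p\|^2+2\langle v_j-p,p-y\rangle\to\|y-p\|^2.\tag{2.2}$$

Beyond these identities we need only that bounded sequences have weak cluster points and that closed convex sets are weakly closed. The latter makes convex lower semicontinuous functions on $C$ weakly lower semicontinuous.

**Lemma 2.1** *Let $G$ satisfy* (A2), *let $A:D\to H$ be $\alpha$-inverse-strongly monotone, and let $x_n\in D$, $u_n\in C$ and $r_n>0$ satisfy the first line of* (1.2). *Then*

$$\Phi(y,u_n)\le\frac1{r_n}\langle y-u_n,u_n-x_n\rangle+\frac1{4\alpha}\|x_n-u_n\|^2\qquad\text{for all }y\in C.\tag{2.3}$$

**Proof** Put $e=Ax_n-Ay$. By (A2) and (1.2),

$$\Phi(y,u_n)-\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\le\langle e,y-u_n\rangle\le\langle e,x_n-u_n\rangle-\alpha\|e\|^2.$$

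Completing the square bounds the right side by $\|x_n-u_n\|^2/(4\alpha)$. ∎

## 3 Main Results

**Theorem 3.1** *Let $G$ satisfy* (A1)–(A4), *let $C\subset D\subset H$, and let $A:D\to H$ be $\alpha$-inverse-strongly monotone. Let $T_1,\dots,T_N:C\to C$ be asymptotically nonexpansive with constants $h_m$, let $f:C\to H$ be $L$-Lipschitzian, and let $\mu>0$. Assume that*

$$\Omega=\bigcap_{i=1}^NF(T_i)\cap GEP(G)\ne\emptyset,$$

*and that $\{x_n\}\subset D$ and $\{u_n\}\subset C$ satisfy* (1.2), *where*

(i) $0<a\le\alpha_n\le b<1$;

(ii) $\sum_m(h_m-1)<\infty$;

(iii) $\lambda_n\ge0$ *and* $\sum_n\lambda_n<\infty$;

(iv) $0<c\le r_n\le d<2\alpha$.

*Then the following hold.*

(1) *$\{x_n\}$ and $\{u_n\}$ converge weakly to the same point $p\in\Omega$.*

(2) *$\lim_n\|x_n-p\|=\lim_n\|u_n-p\|=\lim_n\operatorname{dist}(x_n,\Omega)$. In particular, the two sequences converge strongly to a point of $\Omega$ if and only if $\liminf_n\operatorname{dist}(x_n,\Omega)=0$.*

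**Proof** Put $\theta_n=h_{k(n)}$, $w_n=\alpha_nx_n+(1-\alpha_n)z_n$ and $\kappa=1-d/(2\alpha)>0$. There are four steps.

<ins>Step 1</ins> *The limit $\ell(q)=\lim_n\|x_n-q\|$ exists for every $q\in\Omega$.*

Take $y=q$ in (2.3) and multiply by $2r_n$. Since $\Phi(q,u_n)\ge0$,

$$0\le2\langle q-u_n,u_n-x_n\rangle+(1-\kappa)\|x_n-u_n\|^2=\|x_n-q\|^2-\|u_n-q\|^2-\kappa\|x_n-u_n\|^2.$$

As $\|z_n-q\|\le\theta_n\|u_n-q\|$ and $\theta_n\ge1$, identity (2.1) yields

$$\|w_n-q\|^2\le\theta_n^2\|x_n-q\|^2-(1-b)\big(\kappa\|x_n-u_n\|^2+a\|x_n-z_n\|^2\big).\tag{3.1}$$

Also $\|z_n-q\|\le\theta_n\|x_n-q\|$, so

$$\|x_{n+1}-w_n\|\le\mu\lambda_n\|f(z_n)\|\le\mu\lambda_n\big(L\theta_n\|x_n-q\|+\|f(q)\|\big).\tag{3.2}$$

With $\gamma_n=\theta_n(1+\mu L\lambda_n)\ge1$, these two estimates give

$$\|x_{n+1}-q\|\le\gamma_n\|x_n-q\|+\mu\lambda_n\|f(q)\|.\tag{3.3}$$

Since $\sum_n(\theta_n-1)=N\sum_m(h_m-1)$, conditions (ii) and (iii) show that the tails $P_n=\prod_{j\ge n}\gamma_j$ and $\Lambda_n=\mu\sum_{j\ge n}\lambda_j$ are finite, with $P_n\to1$ and $\Lambda_n\to0$. Define

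$$V_n(q)=P_n\big(\|x_n-q\|+\Lambda_n\|f(q)\|\big).\tag{3.4}$$

By (3.3), $V_{n+1}(q)\le P_{n+1}\big(\gamma_n\|x_n-q\|+\Lambda_n\|f(q)\|\big)\le V_n(q)$. Hence $\ell(q)$ exists and equals $\inf_nV_n(q)$. In particular, $\{x_n\}$ is bounded.

<ins>Step 2</ins> *We have $x_n-u_n\to0$ and, for each fixed $i\in\{1,\dots,N\}$ and $m\ge0$,*

$$T_i^{k(n)+m}u_n-u_n\to0\qquad(n\to\infty).\tag{3.5}$$

Fix $q\in\Omega$. By (3.2), $x_{n+1}-w_n\to0$, so $\|w_n-q\|\to\ell(q)$. Then (3.1) forces $x_n-u_n\to0$ and $x_n-z_n\to0$. Since $w_n$ lies between $x_n$ and $z_n$, also $x_{n+1}-x_n\to0$. Thus $z_n-u_n\to0$ and $u_{n+1}-u_n\to0$.

Let $n'=(k(n)+m-1)N+i$. Then $z_{n'}=T_i^{k(n)+m}u_{n'}$ and $|n'-n|<(m+1)N$, so

$$\|T_i^{k(n)+m}u_n-u_n\|\le(1+\theta_{n'})\|u_n-u_{n'}\|+\|z_{n'}-u_{n'}\|\to0.$$

<ins>Step 3</ins> *Every weak cluster point $p$ of $\{x_n\}$ lies in $\Omega$.*

By Step 2, $u_{n_j}\rightharpoonup p$ along a subsequence, so $p\in C$. Fix $i$ and $m\ge1$. Applying (3.5) with $m$ and with $0$, we get, as $n\to\infty$,

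$$\|u_n-T_i^mp\|\le\|u_n-T_i^{k(n)+m}u_n\|+h_m\|T_i^{k(n)}u_n-p\|\le h_m\|u_n-p\|+o(1).$$

Squaring and using (2.2) gives

$$\|T_i^mp-p\|^2\le(h_m^2-1)\sup_n\|u_n-p\|^2.$$

So $T_i^mp\to p$ as $m\to\infty$, and by continuity $T_ip=\lim_mT_i^{m+1}p=p$.

Next, for each $y\in C$ the right side of (2.3) tends to $0$, by Step 2 and $r_n\ge c$. Since $\Phi(y,\cdot)$ is convex and lower semicontinuous, $\Phi(y,p)\le0$ for all $y\in C$. For $y_t=ty+(1-t)p$ with $0<t<1$, it follows that

$$0=\Phi(y_t,y_t)\le t\Phi(y_t,y)+(1-t)\Phi(y_t,p)\le t\Phi(y_t,y).$$

Divide by $t$ and let $t\downarrow0$. Condition (A3) and the continuity of $A$ give $\Phi(p,y)\ge0$. Hence $p\in\Omega$.

<ins>Step 4</ins> *Assertions* (1) *and* (2) *hold.*

Let $p$ be a weak cluster point of $\{x_n\}$. By Steps 1 and 3 and (2.2),

$$\ell(q)^2=\ell(p)^2+\|q-p\|^2\qquad\text{for all }q\in\Omega.$$

Thus $p$ is the unique minimizer of $\ell$ on $\Omega$. The bounded sequence $\{x_n\}$ therefore has only one weak cluster point, and $x_n\rightharpoonup p$. Since $x_n-u_n\to0$, this proves (1).

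Choose $q_n\in\Omega$ with $\|x_n-q_n\|\le\operatorname{dist}(x_n,\Omega)+1/n$. Then $\{q_n\}$ is bounded, and so is $\{f(q_n)\}$. By (3.4),

$$\ell(p)\le\ell(q_n)\le V_n(q_n)=\operatorname{dist}(x_n,\Omega)+o(1)\le\|x_n-p\|+o(1).$$

The last expression tends to $\ell(p)$, so $\operatorname{dist}(x_n,\Omega)\to\ell(p)$. Together with $x_n-u_n\to0$, this proves (2). ∎

**Remark 3.1** Taking $D=C$ gives both assertions of [9, Theorem 3.1]. The further assumptions made there, namely $f(C)\subset C$, $\lambda_n<1$ and condition (v), $1<h_n+\lambda_n\mu<2$, have not been used. For Fejér monotone sequences, the equality of limits in (2) is a known consequence of the convergence of the projections onto a closed convex target set; see [13].

The second theorem of [9] follows at once.

**Theorem 3.2** *Under the hypotheses of Theorem* 3.1, *if some $T_l$ is semicompact, then $\{x_n\}$ and $\{u_n\}$ converge strongly to $p\in\Omega$.*

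**Proof** By (3.5) with $m=0$ and $m=1$,

$$\|u_n-T_lu_n\|\le\|u_n-T_l^{k(n)+1}u_n\|+h_1\|T_l^{k(n)}u_n-u_n\|\to0.$$

So a subsequence of $\{u_n\}$ converges strongly, necessarily to $p$. The common limit in Theorem 3.1(2) is therefore $0$. ∎

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63**(1994), 123-145.

[2] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6**(2005), 117-136.

[3] L. Wang, An iteration method for nonexpansive mappings in Hilbert spaces, *Fixed Point Theory Appl.*, (2007), Article ID 28619.

[4] J. Wang, J. Huang, Hybrid iteration method for a finite family of asymptotically nonexpansive mappings in Banach spaces, *Chinese Journal of Engineering Mathematics*, (2012), ID 1005-3085(2012)05-0780-07.

[5] F. Gu, A new hybrid iteration method for a finite family of asymptotically nonexpansive mappings in Banach spaces, *Fixed Point Theory Appl.*, (2013), Article 322.

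[6] A. Moudafi, Weak convergence theorems for nonexpansive mappings and equilibrium problems, *J. Nonlinear Convex Anal.*, **9**(2008), 37-43.

[7] L.C. Ceng, S. Al-Homidan, Q.H. Ansari, J.C. Yao, An iterative scheme for equilibrium problems and fixed point problems of strict pseudo-contraction mappings, *J. Comput. Appl. Math.*, **223**(2009), 967-974.

[8] P. Kumam, N. Petrot, R. Wangkeeree, A hybrid iterative scheme for equilibrium problems and fixed point problems of asymptotically $k$-strict pseudo-contractions, *J. Comput. Appl. Math.*, **233**(2010), 2013-2026.

[9] J. Shen, J. Huang, Hybrid iteration method for generalized equilibrium problems and fixed point problems of a finite family of asymptotically nonexpansive mappings, *Ann. of Appl. Math.*, **33**:1(2017), 18-31.

[10] B.F. Svaiter, A class of Fejér convergent algorithms, approximate resolvents and the Hybrid Proximal-Extragradient method, arXiv:1204.1353.

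[11] D. Cortild, J. Peypouquet, Krasnoselskii-Mann iterations: inertia, perturbations and approximation, *J. Optim. Theory Appl.*, (2025), doi:10.1007/s10957-024-02600-5.

[12] K.K. Tan, H.K. Xu, Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process, *J. Math. Anal. Appl.*, **178**(1993), 301-308.

[13] P.L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 115-152.

[14] J. Schu, Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, *Bull. Austral. Math. Soc.*, **43**(1991), 153-159.

[15] P.K. Lin, K.K. Tan, H.K. Xu, Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings, *Nonlinear Anal.*, **24**(1995), 929-946.

[16] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29**(1962), 341-346.

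[17] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73**(1967), 591-597.
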